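# Flows over Time: The Rate-Dependent Quickest Flow Problem is Undecidable for Two Commodities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hall and Schilling proved that multicommodity flows over time are $\mathcal{NP}$-hard in their rate-dependent model. We show that it is undecidable whether the infimum of the achievable time horizons in this model is at most a given integer. All data are integers and all feasibility regions are rectangles. The result holds for two commodities on one fixed acyclic graph, with or without storage at nodes. It also holds for a fixed number of commodities on one fixed series-parallel graph without storage. If trajectories need not be differentiable everywhere, so that a commodity may stand still on an edge, then the existence of a flow with a given time horizon is $\Pi^0_1$-complete on the same graphs.

## 1 Introduction

Flows over time go back to Ford and Fulkerson [6]. With constant integral transit times and an integral time horizon, the multicommodity problem is a linear program in the time-expanded graph. It is therefore decidable, and polynomial for every fixed time horizon. In general it is $\mathcal{NP}$-hard, as Hall, Hippler, and Skutella showed [7]. Kamiyama [11] recently proved that the related single-commodity problem with a cost bound is PP-hard on a fixed graph.

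To describe road traffic, Hall and Schilling [8] proposed the *rate-dependent* model. At every time and every position on an edge, the flow rate and the pace (the inverse of the speed) must lie in a given *feasibility region*. Building on [7], they proved $\mathcal{NP}$-hardness for two commodities, and for series-parallel graphs with arbitrarily many commodities [8, Theorem 4.1]. We know of no stronger published lower bound for this model.

**Contributions, Outline of the Paper.** In both cases we prove that the optimal time horizon cannot be compared algorithmically with a given integer (Theorem 5.1). The graph is fixed, and only integer capacities and demands are input. For two commodities the question is whether the optimum is at most 7, and storage at nodes may be allowed or forbidden. In the series-parallel case the number of commodities is fixed and storage is forbidden. All regions are rectangles, so they satisfy the convexity assumption of [8].

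The model contains a differentiability requirement, and these results hold whether or not it is imposed at every point. If it is not, we also classify the problem with a given time horizon exactly: it is $\Pi^0_1$-complete, i.e. many-one equivalent to the complement of the halting problem. As in [8], a region constrains only the total flow on an edge, and commodities may overtake each other. Our reduction uses this feature.

After the definitions in Section 2, we give the main new step in Section 3: two edges can force one flow profile to be a copy of another at twice the speed. In Section 4 we show that this operation and linear inequalities together encode Post's correspondence problem. Section 5 turns the resulting systems into networks.

## 2 Preliminaries

**2.1 The Rate-Dependent Model.** Let $G=(V,E)$ be a directed graph. Commodity $i$ has a source $s_i$, a sink $t_i$, and a demand $d_i\ge0$. It uses no edge entering $s_i$ or leaving $t_i$. A flow with time horizon $T$ consists of measurable rates $f_{e,i}(\theta,p)\ge 0$, where $\theta$ is the time and $p\in[0,1]$ is the position on $e$. The rates vanish for $\theta\notin[0,T)$. Put

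$$D_{e,i}(\theta,p):=\int_0^\theta f_{e,i}(\xi,p)\,d\xi,\qquad t_{e,i}(D,p):=\min\{\theta\mid D_{e,i}(\theta,p)=D\}$$

for $0<D\le D_{e,i}(T,p)$. Without the index $i$, these symbols refer to the total flow $f_e=\sum_i f_{e,i}$. We call the functions $t_{e,i}(D,\cdot)$ and $t_e(D,\cdot)$ *trajectories*.

**Flow Conservation.** Edges are empty at time $T$ and trajectories are non-decreasing. Since $t_{e,i}(D,p)\le\theta$ is equivalent to $D_{e,i}(\theta,p)\ge D$, this means

$$D_{e,i}(\theta,p)\text{ is non-increasing in }p,\text{ and constant in }p\text{ for }\theta=T. \tag{2.1}$$

At each node $v\ne s_i,t_i$ we require

$$\sum_{e\in\delta^+(v)}D_{e,i}(\theta,0)\le\sum_{e\in\delta^-(v)}D_{e,i}(\theta,1). \tag{2.2}$$

Equality must hold for $\theta=T$. If storage is forbidden, it must hold for all $\theta$.

**Feasibility.** The pace is the slope of the trajectories of the total flow. Our regions are rectangles $F_e=[0,u_e]\times[\tau_e^-,\tau_e^+]$ of rate–pace pairs, with $u_e\ge0$ and $0\le\tau_e^-\le\tau_e^+<\infty$. The pair $(0,\infty)$, which in [8] describes a point where no flow passes, is always allowed. A flow is *feasible* if $f_e\le u_e$ and all difference quotients of $t_e(D,\cdot)$ lie in $[\tau_e^-,\tau_e^+]$. The second condition is equivalent to

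$$D_e(\theta+\tau_e^-\delta,\,p+\delta)\le D_e(\theta,p)\le D_e(\theta+\tau_e^+\delta,\,p+\delta) \tag{2.3}$$

for all $\theta$ and $0\le p\le p+\delta\le1$.

**Smooth Flows.** Hall and Schilling also ask for differentiable trajectories. Imposed at every point, this excludes flow that stands still on an edge. It also excludes the abrupt changes of pace which their algorithm can produce. We therefore treat both readings, and call a flow *smooth* if all trajectories are differentiable everywhere. For smooth flows, the mean value theorem shows that our bounds on difference quotients are the bounds on derivatives used in [8].

**2.2 Problem Definitions.** A flow is *admissible* if it obeys flow conservation, is feasible, and delivers $d_i$ units of each commodity $i$ to $t_i$. The *multicommodity flow over time* problem asks for an admissible flow with a given time horizon. The *quickest flow* problem concerns the infimum $T^*$ of the time horizons of admissible flows. We write $T^*_{\rm sm}\ge T^*$ for the infimum over smooth admissible flows.

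**Lemma 2.1.** *Consider instances with rectangular regions and rational data, including $T$.*

*(a) If $T^*\le T$, there is an admissible flow with time horizon $T$.*

*(b) The instances without such a flow are recursively enumerable.*

*Proof.* Each $D_{e,i}$ is $u_e$-Lipschitz in $\theta$. By (2.1) and (2.3),

$$0\le D_{e,i}(\theta,p)-D_{e,i}(\theta,p+\delta)\le D_e(\theta,p)-D_e(\theta,p+\delta)\le u_e\tau_e^+\delta .$$

All conditions on an admissible flow are non-strict linear inequalities, each involving finitely many values of the functions $D_{e,i}$. In particular, bounds on rates are bounds on increments in $\theta$. Part (a) follows by applying the Arzelà–Ascoli theorem to flows with time horizons $T+1/n$.

For (b), keep only the values at rational points. This gives a computably enumerable system of rational linear inequalities in bounded unknowns. By the Lipschitz bounds, every solution extends to an admissible flow. By compactness, the system is unsolvable if and only if a finite subsystem is, and finite subsystems can be checked by linear programming. ♦

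**2.3 Building Blocks.** All graphs below are acyclic. The total amounts $D_{e,i}(T,0)$ form a static flow, so commodity $i$ only uses edges on $s_i$–$t_i$ paths. We need three kinds of edges. Their capacity is 1 unless stated otherwise.

- A *link* has pace interval $[0,0]$. By (2.1) and (2.3), each $D_{e,i}$ is independent of $p$.
- A *delay of length $n$* has pace interval $[n,n]$. If only commodity $i$ uses it, then $D_{e,i}(\theta,p)=D_{e,i}(\theta-np,0)$.
- A *test edge* has pace interval $[1,2]$.

Call commodity $i$ *urgent* if the edges leaving $s_i$ have total capacity $d_i/T$, and so do the edges entering $t_i$.

**Lemma 2.2.** *In an admissible flow with time horizon $T$, an urgent commodity $i$ saturates these edges at almost all times in $[0,T)$. It is never stored at a node, and $D_{e,i}$ is independent of $p$ on every edge.*

*Proof.* The demand forces saturation. Hence the amounts that have left $s_i$ and reached $t_i$ by time $\theta$ are equal. Their difference is the sum of all amounts stored at nodes and all terms $D_{e,i}(\theta,0)-D_{e,i}(\theta,1)$. These summands are non-negative, so they vanish. ♦

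## 3 Compressing Time on an Edge

Suppose commodity 1 crosses a test edge instantaneously while commodity 2 stands still on it. We let commodity 2 come to rest along a line of pace 2, and start again along a line of pace 1. Its density then records the rate of commodity 1 during two time units and reproduces it during one. A single edge enforces this only as an inequality, so we use a second edge for the reverse inequality. We argue with cumulative amounts along lines in time and space, as is customary in traffic flow theory [12].

Let $g:[0,2]\to\mathbb R$ and $h:[0,1]\to\mathbb R$ be bounded and measurable. The two *tests* of $(g,h)$, indexed by $\lambda\in\{1,2\}$, are the following pairs $(x,a)$ of functions of $\theta$. Both functions are zero outside $[0,6)$.

| | $[0,1)$ | $[1,2)$ | $[2,4)$ | $[4,5)$ | $[5,6)$ |
|---|---|---|---|---|---|
| $\lambda=1$: $x$ | 0 | 1 | $g(\theta-2)$ | $2h(\theta-4)$ | 0 |
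| $\lambda=1$: $a$ | 1 | 1 | $g(\theta-2)$ | 1 | 1 |
| $\lambda=2$: $x$ | 0 | 1 | $g(\theta-2)$ | $2g(\theta-4)$ | $2g(\theta-4)$ |
| $\lambda=2$: $a$ | 1 | 1 | $g(\theta-2)$ | $2h(\theta-4)$ | 1 |

Write $X,A,\Gamma,H$ for the integrals of $x,a,g,h$ starting from 0. A test is *passed* if some function $D$ satisfies (2.3) for the pace interval $[1,2]$, and

$$D(\theta',p)-D(\theta,p)\ge X(\theta')-X(\theta)\qquad(0\le\theta\le\theta'\le7,\ 0\le p\le1), \tag{3.4}$$

$$D(\theta,0)-D(2,0)\le A(\theta)-A(2)\qquad(2\le\theta\le7). \tag{3.5}$$

Thus $x$ is a lower bound on the rate at every position, and $a$ limits the inflow.

**Lemma 3.1.** *If both tests of $(g,h)$ are passed, then $h(s)=g(2s)$ for almost all $s\in[0,1]$.*

*Proof.* Applying (3.4), (2.3), and (3.5) in turn gives, for every $p\in[0,1]$,

$$\begin{aligned}X(4+\lambda p)-X(2+2p)&\le D(4+\lambda p,p)-D(2+2p,p)\\&\le D(4+(\lambda-1)p,0)-D(2,0)\\&\le A(4+(\lambda-1)p)-A(2).\end{aligned} \tag{3.6}$$

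For $\lambda=1$ this says $\Gamma(2)-\Gamma(2p)+2H(p)\le\Gamma(2)$. For $\lambda=2$ it says $\Gamma(2)+\Gamma(2p)\le\Gamma(2)+2H(p)$. Hence $2H(p)=\Gamma(2p)$, and differentiating proves the claim. ♦

The converse holds for monotone functions in a suitable range.

**Lemma 3.2.** *Let $g:[0,2]\to[\frac14,\frac12]$ be continuous and non-decreasing, let $h(s)=g(2s)$, and let $(x,a)$ be either test. Then $0\le x\le a\le 1$. Moreover, a test edge carries a feasible flow with time horizon 7, obeying (2.1), in which commodity 1 has rate $x(\theta)$ at every position and commodity 2 enters at rate $a(\theta)-x(\theta)$.*

*Proof.* Define the total amount $D$ as follows. The table also lists the rate $q=\partial D/\partial\theta$ and the density $k=-\partial D/\partial p$.

| Zone | Range | $D(\theta,p)$ | $q$ | $k$ |
|---|---|---|---|---|
| I | $\theta\le2$ | $A(\theta-p)$ | $a(\theta-p)$ | $a(\theta-p)$ |
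| II | $2\le\theta\le2+2p$ | $1+\theta/2-p$ | $1/2$ | $1$ |
| III | $2+2p\le\theta\le4+\lambda p$ | $2+X(\theta)-X(2+2p)$ | $x(\theta)$ | $2g(2p)$ |
| IV | $4+\lambda p\le\theta$ | $A(\theta-p)$ | $a(\theta-p)$ | $a(\theta-p)$ |

The formulas agree on the first two boundaries, where the values are $2-p$ and $2$. They agree on the third because $A(2)=2$ and the outer terms of (3.6) are equal when $2H(p)=\Gamma(2p)$. So $D$ is Lipschitz. We claim that, off finitely many lines $\theta=c_0+c_1p$,

$$x(\theta)\le q\le1\qquad\text{and}\qquad q\le k\le2q. \tag{3.7}$$

The bound $q\le1$ is clear. We check the other bounds zone by zone.

- In zone I, $x$ is non-zero only for $\theta\ge1$, and there $q=1$.
- In zone II, $x(\theta)=g(\theta-2)\le\frac12$.
- In zone III with $\theta<4$, we have $q=g(\theta-2)\ge g(2p)=k/2$ and $q\le\frac12\le k$.
- In zone III with $\theta>4$, we have $q=2g(2(\theta-4)/\lambda)\le2g(2p)=k$ and $k\le1\le2q$.
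- In zone IV, $x$ is non-zero only for $\theta<4+\lambda$, and then $4\le\theta-p<6$. So $q=1$ unless $\lambda=2$ and $\theta-p<5$. In that case $\theta-4\ge2p$ gives $q=2g(2(\theta-p-4))\ge2g(\theta-4)=x(\theta)$.

The derivatives of $D$ in the directions $(1,1)$ and $(2,1)$ are $q-k\le0$ and $2q-k\ge0$. Integration gives (2.3) along almost all lines, and continuity gives it along all of them.

Put $D_{e,1}:=X(\theta)$ and $D_{e,2}:=D-X(\theta)$. By (3.7), both are non-decreasing in $\theta$ and non-increasing in $p$. Both vanish for $\theta-p\le0$ and are constant for $\theta-p\ge6$. Finally, $D(\theta,0)=A(\theta)$, which gives the stated inflow and $x\le a$. ♦

## 4 Systems of Functional Inequalities

The *splice* $\langle z',z''\rangle$ of two functions on $[0,1]$ has the value $z'(2s)$ for $s<\frac12$ and $z''(2s-1)$ otherwise.

A *system* has finitely many variables, each standing for a measurable function $[0,1]\to[0,1]$. It has finitely many constraints, which must hold almost everywhere. A constraint is either a rational linear inequality between the values of variables at a common argument $s$, or a splice equation $z=\langle z',z''\rangle$. A solution is *tame* if all variables are continuous and the left side of every splice equation is non-decreasing with values in $[\frac14,\frac12]$.

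**4.1 Encoding the Correspondence Problem.** We use the following classical fact. There are fixed pairs $(\alpha_j,\alpha'_j)$, $1\le j\le m$, of words over $\{1,2\}$ such that the halting problem many-one reduces to this question: given a *start pair* $(\alpha_0,\alpha_0')$, is there a *match*

$$\alpha_0\alpha_{j_1}\cdots\alpha_{j_n}=\alpha'_0\alpha'_{j_1}\cdots\alpha'_{j_n},\qquad n\ge0,\quad j_1,\dots,j_n\in\{1,\dots,m\}\,?$$

This is the reduction in [9, Section 8.5], applied to a universal Turing machine and followed by a binary block encoding. Only the start pair depends on the input of the machine.

The matrix encoding in the next proof is due to Claus [2] and Blondel and Canterini [1], extending Paterson [13]. Rote [14] uses such an encoding with fixed matrices. Generating a function on $[0,1]$ from matrix products is known from weighted automata [3].

**Lemma 4.1.** *From a start pair one can compute a system which has no solution if there is a match, and has a tame solution otherwise. Only the constant terms of its inequalities depend on the start pair.*

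*Proof.* Read two words as numbers $\xi,\zeta$ in base 3, and represent them by the vector $(1,\xi,\zeta,\xi^2,\xi\zeta,\zeta^2)$. Appending pair $j$ applies an affine map to each of $\xi$ and $\zeta$, so it multiplies this vector by a fixed matrix $M_j$. Let $b$ represent the start pair. Let $c^\top$ be the linear form with value $(\xi-\zeta)^2-1$, which is negative exactly if the two words are equal.

There is no match if and only if $b$ lies in the closed convex cone

$$Q:=\{y\in\mathbb R^6\mid c^\top M_{j_n}\cdots M_{j_1}y\ge0\text{ for all }n\ge 0\text{ and }j_1,\dots,j_n\}.$$

Clearly $M_jQ\subseteq Q$. Scaling by positive rationals, we may assume $\|M_j\|\le2^{-m}$ and $\|b\|\le2^{-m-2}$ in the maximum norm.

Take vectors $y_1,\dots,y_{m+4}$ of six unknown functions each, with values in $[-1,1]$. Each such function is expressed as $2z-1$ for a variable $z$. Require

$$\begin{gathered}y_j=\langle M_jy_1,\,y_{j+1}\rangle\quad(1\le j\le m),\\ y_{m+1}=\langle y_{m+3},y_{m+2}\rangle,\qquad y_{m+2}=\langle b,y_{m+4}\rangle,\qquad c^\top y_1\ge0.\end{gathered} \tag{4.8}$$

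Say that a function *attains* a vector if it equals that vector on a set of positive measure. A splice attains whatever its arguments attain. So in any solution $y_1$ attains $b$, and if it attains $y$, it attains every $M_jy$. The last constraint now gives $b\in Q$.

Conversely, let $b\in Q$. Put $y_{m+3}(s)=sb$ and $y_{m+4}(s)=(1-s)b$. Then $y_{m+2}$ is 1-Lipschitz, and $y_{m+1}(s)=\min\{2s,1,4-4s\}\,b$ is $2^{-m}$-Lipschitz.

Let $\mathcal Y$ be the set of 1-Lipschitz maps $[0,1]\to Q$ that vanish at 0 and 1. It is non-empty and complete in the supremum norm. For $y\in\mathcal Y$ define $y_j=\langle M_jy,y_{j+1}\rangle$ for $j=m,\dots,1$. By induction, $y_j$ maps into $Q$, vanishes at both ends, and is $2^{1-j}$-Lipschitz. Thus $y\mapsto y_1$ maps $\mathcal Y$ into itself, and it contracts distances by the factor $2^{-m}$. Its fixed point solves (4.8), with all $y_j$ 1-Lipschitz and bounded by 1.

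It remains to obtain monotonicity. Add variables $r,r',r''$ with $r=\langle r',r''\rangle$. Replace each scalar equation $y=\langle y',y''\rangle$ of (4.8) by

$$z=\langle z',z''\rangle,\qquad z=r+\tfrac1{12}y,\quad z'=r'+\tfrac1{12}y',\quad z''=r''+\tfrac1{12}y''$$

with new variables $z,z',z''$. Splicing is linear, so the new constraints imply the old ones. The choice $r(s)=(4+s)/12$ extends the solution above to a tame one. The start pair enters only through the constant $b$. ♦

**4.2 Normal Form.** For each splice equation $z=\langle z',z''\rangle$ of this system, let $h=z$ and let $g$ be $z'$ followed by $z''$. Replace the equation by the two tests of $(g,h)$.

For each test and each $n\in\{0,\dots,6\}$, add two *port variables with index $n$*, whose values at $s$ are $x(n+s)$ and $1-a(n+s)$. They are defined by linear equations. In a tame solution they are continuous, and by Lemma 3.2 they take values in $[0,1]$.

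A *literal* is a variable $z$ or its complement $1-z$. After clearing the denominators of its coefficients, each inequality takes the form

$$\sum_{\ell\in R}\bigl(1-\ell(s)\bigr)\ge\beta_R \tag{4.9}$$

for a multiset $R$ of literals. We replace a negative $\beta_R$ by 0. We may assume that no variable occurs twice in $R$, by using copies $\tilde z$ with $z+(1-\tilde z)\ge1$ and $\tilde z+(1-z)\ge1$.

Let $\mu$ be the resulting number of variables and $\nu$ the number of tests. Only the rationals $\beta_R$ depend on the start pair. Lemmas 3.1 and 4.1 give:

- **(S1)** If there is no match, the inequalities (4.9) have a continuous solution in which Lemma 3.2 applies to every test.
- **(S2)** If the inequalities (4.9) have a solution in which every test is passed, there is no match.

## 5 Undecidability

We now realize the normal form by networks. Series-parallel means directed two-terminal series-parallel, with the sources and sinks of the commodities at arbitrary nodes.

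**Theorem 5.1.** *Consider the rate-dependent model with rectangular regions in either of the following settings:*

*(i) two commodities, an acyclic graph, $T=7$, and storage either allowed or forbidden;*

*(ii) a series-parallel graph, with storage forbidden.*

*In each setting one can fix the graph, the commodities' terminals, integer pace intervals, and the integer $T$ so that the following holds when integer capacities and demands are the input.*

*(a) Deciding whether an admissible flow with time horizon $T$ exists is $\Pi^0_1$-complete.*

*(b) It is undecidable whether $T^*\le T$, and it is undecidable whether $T^*_{\rm sm}\le T$.*

*Proof.* For each setting we construct from the start pair an instance with three properties.

- **(A)** If there is no match, there is an admissible flow without storage with time horizon $T$.
- **(B)** If there is an admissible flow with time horizon $T$, there is no match. In setting (i) this flow may use storage.
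- **(C)** If there is no match, there are smooth admissible flows without storage whose time horizons tend to $T$.

Only rational capacities and demands will depend on the start pair. Multiplying all capacities and demands by a common denominator makes them integers and merely scales the flows.

Part (a) follows from (A), (B), and Lemma 2.1(b). If there is no match, (C) gives $T^*\le T^*_{\rm sm}\le T$. If there is a match, (B) and Lemma 2.1(a) give $T<T^*\le T^*_{\rm sm}$. This proves part (b). Properties (A) and (B) are established in Sections 5.1 and 5.2, and (C) in Section 5.3.

**5.1 Two Commodities.** Commodity 2 chooses between two paths for each variable, and commodity 1 checks the remaining capacities. This layout follows Even, Itai, and Shamir [4]. That two commodities can express linear programs is due to Itai [10].

A *contact* is a link with two end nodes of its own. To *place it between* $v$ and $w$ means to add links from $v$ to its tail and from its head to $w$. Fix an order of the inequalities.

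*Variables.* For each variable $z$ add nodes $z^-,z^+$ and links $(s_2,z^-)$ and $(z^+,t_2)$. Add two internally disjoint paths from $z^-$ to $z^+$, the *tracks* of the literals $z$ and $1-z$.

The track of $\ell$ visits one contact for each inequality containing $\ell$, in the fixed order, reaching each by a link. It ends with a delay of length 6. If $\ell$ is a port variable with index $n$, this delay is replaced by a delay of length $n$, a further contact called the *port*, and a delay of length $6-n$.

*Inequality blocks.* For each inequality $R$ add nodes $R^-,R^+$ and links $(s_1,R^-)$ and $(R^+,t_1)$ of capacity $\beta_R$. Place the contacts of $R$ between $R^-$ and $R^+$.

*Test blocks.* For each test $(x,a)$ add nodes $v,v_1,v_2,v_3,w,w',o$, together with:

- a link $(s_1,v)$ of capacity 14, and links $(w,t_1)$ and $(w',t_1)$ of capacity 7;
- the seven ports of $x$, placed between $v$ and $w$;
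- the seven ports of $1-a$, placed between $v$ and $w'$;
- a test edge $e=(v_2,v_3)$ and links $(v,v_1)$, $(v_1,v_2)$, $(v_2,w')$, $(v_3,w)$;
- links $(s_2,o)$, $(o,t_2)$, $(o,v_1)$, $(v_3,t_2)$.

Order the test blocks after the inequality blocks. Edges between blocks then lead forward, and the graph is acyclic. Set

$$T=7,\qquad d_1=7\Bigl(\sum_R\beta_R+14\nu\Bigr),\qquad d_2=\mu+7\nu .$$

Commodity 1 is urgent.

**Proof of (A).** Take the solution from (S1). At time $s\in[0,1)$, send commodity 2 into the track of each literal $\ell$ at rate $\ell(s)$. This delivers $\mu$ units by time 7. By (4.9), commodity 1 can cross block $R$ at rate $\beta_R$ during $[0,1)$. It can do so afterwards as well, since the contacts of $R$ are then free.

In a test block at time $\theta$, let commodity 1 fill the remaining capacity of all ports. This brings rate $7-x$ to $w$ and rate $7-(1-a)$ to $w'$. Send a further $x+1-a$ through $(v_1,v_2)$. Of this, $1-a$ goes to $w'$ and $x$ goes through $e$ to $w$.

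Commodity 2 enters $o$ at rate 1. The part $a-x$ goes through $(v_1,v_2)$ and $e$ to $t_2$, and the rest goes directly to $t_2$. The total rate on $(v_1,v_2)$ is 1, and Lemma 3.2 supplies the flow on $e$. Both demands are met without storage.

**Proof of (B).** By Lemma 2.2, every block receives from $s_1$ exactly as much of commodity 1 as it delivers to $t_1$. By induction along the order of the blocks, no block passes commodity 1 to a later one. So commodity 1 uses no track edges other than the contacts.

The nodes $R^+,w,w'$ cannot reach $t_2$. Hence commodity 2 is confined to the paths through single tracks and to the paths $s_2,o,t_2$ and $s_2,o,v_1,v_2,v_3,t_2$.

Fix a variable $z$ and $s\in[0,1]$. At each end of each edge of its tracks, consider the amount of commodity 2 that has passed by time $n+s$, where $n$ is the total delay up to that point. By flow conservation these amounts do not increase along a track. At the start of the two tracks they add up to at most $s$.

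Taking $s=1$ shows that $z$ contributes at most one unit to the demand. Each link $(s_2,o)$ contributes at most 7, so $d_2$ forces every variable to contribute exactly one unit. Since $(z^+,t_2)$ has capacity 1, at least $s$ units have crossed it by time $6+s$. Thus the amounts are constant along each track and add up to $s$. Their derivatives define $z(s)$ and $1-z(s)$.

Consequently, a contact of $\ell$ in an inequality block carries commodity 2 at rate $\ell(s)$ at time $s$. Commodity 1 crosses the contacts of $R$ at total rate $\beta_R$, which proves (4.9).

Now consider a test block. At time $\theta=n+s$, the two ports with index $n$ carry commodity 2 at rates $x(\theta)$ and $1-a(\theta)$. Commodity 1 reaches each of $w$ and $w'$ at rate 7. By Lemma 2.2 it therefore has rate at least $x$ at every position of $e$, which gives (3.4) for $D_e$. It also has rate at least $1-a$ on $(v_2,w')$. Flow conservation at $v_2$ yields

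$$D_e(\theta,0)\le\theta-\int_0^\theta(1-a(\xi))\,d\xi=A(\theta).$$

By (2.3) and (3.4),

$$D_e(1,0)\ge D_e(2,1)\ge X(2)=1,\qquad D_e(2,0)\ge D_e(1,0)+1\ge2=A(2).$$

These bounds give (3.5), even if commodity 2 is stored at nodes. So every test is passed, and (S2) applies.

**5.2 Series-Parallel Graphs.** Here all variables share one path and are separated in time. Let $T=2\mu+23\nu$, and call $[n,n+1)$ *cell $n$*. Assign the first $2\mu$ cells to the literals. Divide the remaining cells into *slots* of 23 cells, one for each test.

Define functions $\hat x,\hat a$ that vanish on the cells of the literals. On the slot of a test $(x,a)$, with time measured from the start of the slot, they are:

| | $[0,7)$ | $[7,8)$ | $[8,15)$ | $[15,22)$ | $[22,23)$ |
|---|---|---|---|---|---|
| $\hat x$ | $x(\theta)$ | 0 | $1-x(\theta-8)$ | 0 | 0 |
| $\hat a$ | $a(\theta)$ | 1 | 1 | $1-a(\theta-15)$ | 0 |

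For every solution of (4.9) we have $\int\hat x=7\nu$ and $\int\hat a=15\nu$. On each cell of a slot, each of $\hat x$ and $\hat a$ equals a fixed literal. This includes the constants, because the port variable of $x$ with index 0 is zero.

*Meters.* Let $C$ be a set of cells and $\beta\ge0$. The *meter* $(C,\beta)$ consists of links $(v,v')$ and $(v',v'')$ and a side branch parallel to $(v,v')$. The side branch is the series composition of

- a link $(v,\sigma_0)$,
- a delay $(\sigma_0,\sigma_1)$ of length 1 and capacity $\beta$,
- a link $(\sigma_1,\sigma_2)$ of capacity $\beta$, and
- parallel delays from $\sigma_2$ to $v'$, one of length $n$ for each $n\in C$.

The meter has two commodities of its own. The first goes from $\sigma_0$ to $\sigma_2$ with demand $\beta(T-1)$. The second goes from $\sigma_1$ to $v''$ with demand $\beta$.

Together they fill $(\sigma_1,\sigma_2)$ during $[0,T)$, so no other commodity uses the side branch. The first cannot reach this link before time 1, so the second crosses it at rate $\beta$ during $[0,1)$. There is no storage, so the flow crossing at time $s$ is distributed over the times $n+s$, $n\in C$, on $(v',v'')$.

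Let $L\le1$ be the total rate of all other commodities on $(v',v'')$. It follows that the meter's commodities can be routed if and only if

$$\sum_{n\in C}\bigl(1-L(n+s)\bigr)\ge\beta\quad\text{for almost all }s\in[0,1). \tag{5.10}$$

*The graph.* For $j=1,2,3$, let *section $j$* be a series of meters leading from a node $w_{j-1}$ to a node $w_j$.

- Every section has, for each variable, the meter $(C,1)$ where $C$ consists of the cells of its two literals.
- Section 1 also has the meter $(\{n\},1)$ for each cell $n$ in a slot. For each inequality $R$ it has the meter $(C,\beta_R)$, where $C$ consists of the cells of the literals in $R$.
- Section 2 also has the meter $(\{n,n'\},1)$ for each cell $n$ in a slot. Here $n'$ is the cell of the literal $1-\hat x(n+\cdot)$.
- Section 3 has the corresponding meters for $\hat a$.

Add a test edge $(w_3,w_4)$, links $(w_0,s_1)$, $(s_1,w_1)$, $(w_4,t_1)$, and a *bypass* of three links from $w_1$ to $w_4$. The graph is series-parallel with terminals $w_0$ and $t_1$. There are four further commodities:

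- commodity 0 from $w_0$ to $w_3$, with demand $\mu$;
- commodity 1 from $s_1$ to $t_1$, with demand $T$;
- commodity 2 from $w_2$ to $w_4$, with demand $8\nu$;
- a commodity from the tail to the head of the middle link of the bypass, with demand $7\nu$.

Commodity 1 is urgent, so no other commodity passes $s_1$. Within the sections, commodities $0,1,2$ travel on links without storage. Let $\rho_0,\rho_1,\rho_2$ be their rates there. In sections 1, 2, and 3, the function $L$ equals $\rho_0$, $\rho_0+\rho_1$, and $\rho_0+\rho_1+\rho_2$ respectively.

**Proof of (A).** Take the solution from (S1). Let $\rho_0$ equal each literal on its cell and vanish on the slots. Put $\rho_1=\hat x$ and $\rho_2=\hat a-\hat x\ge0$. Then (5.10) holds for all meters. On the bypass, commodity 1 has rate $1-\hat x$, and the commodity of the middle link has rate $\hat x$.

On the test edge, use Lemma 3.2 during the first seven cells of each slot. During the rest of the slot, let the total rate be $\hat a(\theta-p)$, which moves at pace 1. This rate is 1 at all positions for $\theta\in[8,15)$. So commodity 1 can have rate $\hat x(\theta)$ everywhere, with commodity 2 taking the remainder. The edge is empty at the end of the slot, and all demands are met.

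**Proof of (B).** By the meters of section 1, $\rho_0$ vanishes on the slots, and its values on the two cells of a variable add up to at most 1. Since $\int\rho_0=\mu$, they add up to exactly 1. Hence $\rho_0$ defines values of the variables, and the remaining meters of section 1 give (4.9).

Sections 2 and 3 force $\rho_1=\rho_2=0$ on the cells of the literals. They then force $\rho_1\le\hat x$ and $\rho_1+\rho_2\le\hat a$. The bypass has room for at most $T-7\nu$ units of commodity 1. So $\int\rho_1\ge7\nu=\int\hat x$, and therefore $\rho_1=\hat x$.

By Lemma 2.2, commodity 1 has rate $\hat x$ at every position of the test edge. The total inflow rate of this edge is at most $\hat a$. Thus (3.4) and (3.5) hold in every slot, and (S2) applies.

**5.3 Smooth Flows.** To prove (C), we modify the flows constructed for (A). Let $\eta>0$ be small. First we add a thin stream of commodity 2, which enters each test edge at a constant rate during $[0,T-1)$ and crosses it at pace 1. Conditions (2.1)–(2.3) are preserved under sums and non-negative multiples, so only capacities and demands need attention.

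In setting (i), multiply the whole flow by $1-\eta$. Send the stream at rate $\eta$ along each path $s_2,o,v_1,v_2,v_3,t_2$. The missing amounts are $\eta d_1$ and $\eta(d_2-6\nu)$. Send them after time $T$ along the paths $s_1,v,v_1,v_2,w',t_1$ and $s_2,o,t_2$ of one test block.

In setting (ii), multiply commodities $0,1,2$ by $1-\eta$. Give the stream the rate $8\nu\eta/(T-1)\le\eta/2$, which restores the demand of commodity 2. The stream meets only meters of section 3. Each of these bounds a sum of two values of $L$ by 1, so (5.10) still holds, and we reroute the meters' commodities accordingly. After time $T$, send the missing amounts of commodities 0 and 1 through the sections and the bypass respectively.

In both settings the late flow uses only links, so the time horizon is now $T+O(\eta)$. On each test edge, all cumulative amounts vanish for $\theta-p\le0$ and are constant for $\theta-p\ge T-1$.

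Next, convolve every $D_{e,i}$ in time with one continuously differentiable probability density $\psi$ that is positive exactly on $(0,\eta)$. The result is an average of time shifts of the flow. It is therefore admissible without storage, and the time horizon grows by $\eta$.

On links and delays all trajectories are affine, and so are those of commodity 1 on test edges. It remains to consider commodity 2 and the total flow on a test edge. Let $D$ be either cumulative amount before the convolution.

The time derivative of $D*\psi$ is $D*\psi'$, which is continuous. The variables are continuous, so the explicit formulas show that $\partial D/\partial p$ is bounded, and continuous off finitely many lines $\theta=c_0+c_1p$. By dominated convergence, $\partial(D*\psi)/\partial p=(\partial D/\partial p)*\psi$ is continuous as well.

Because of the stream, the time derivative is positive throughout the band $0<\theta-p<T-1+\eta$. On either side of this band, $D*\psi$ is constant. Hence the implicit function theorem makes the trajectory of every amount below the total differentiable. The trajectory of the total amount is $p\mapsto T-1+\eta+p$. So the flow is smooth. Letting $\eta\to0$ proves (C) and completes the proof of the theorem. ♦

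**Remark.** Two commodities are necessary for rectangular regions. With one commodity, (2.3) shows that the inflow rates of an admissible flow form a flow with storage for the constant transit times $\tau_e^-$. For these transit times, a maximum flow over time needs no storage and can be found in polynomial time [5, 6]. That flow is feasible for the rectangles. So the single-commodity problem with a given time horizon is polynomial.

## 6 Conclusion

We have shown that exact optimization in the rate-dependent model is undecidable, for two commodities and, without storage, for series-parallel graphs. This happens on fixed networks with integer data and rectangular regions, where the admissible flows form a convex set. In particular, no computable finite time-expansion can capture the model exactly.

Three questions remain open. Our reduction needs finite upper bounds on the pace, and it does not cover the unbounded regions or the Greenshields region considered in [8]. It relies on overtaking, so it does not cover variants in which each commodity must respect the pace bounds by itself. Finally, for smooth flows we have treated the infimum of the time horizons, but not whether a prescribed time horizon is attained.
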